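# Any Definition of Fairness: The Exact Cost of Batch Size in Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-decomposable fairness constraint can be imposed on a neural network by averaging it over $B$ mini-batches of size $S$. The FNNC framework of Padala and Gujar offers this recipe for arbitrary definitions of fairness, and its generalization bounds contain a factor $\sqrt{\log S}$. We ask whether any definition really incurs this factor, and what determines its coefficient.

Consider all fairness measures that one record can move by at most $1/S$. For a class of finite pseudo-dimension and two equally likely groups, their worst generalization error is $(\tfrac12\sqrt r+o(1))\sqrt{\log S/(SB)}$. Here $r$ is the box dimension of the set of *output distributions* of the class. For hard decisions with a binary label and attribute, $r\le4$ however large the network is. If the measure also ignores the order of the batch, the logarithmic term becomes $\min\{B,\log S\}^{5/14}$, and this is sharp. Disparate Impact does not have bounded sensitivity. Its sharp rate over hard classes of VC dimension $d$ is $\sqrt{d\log S/B}$, which gets worse as the batches grow.

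## 1 Introduction

Group fairness is a property of many decisions taken together, so it cannot be written as a loss on one example. FNNC [Padala and Gujar, 2020] handles this by treating each mini-batch as one example. The fairness measure is computed on every batch, and the average enters the training loss through a Lagrange multiplier. Any measure computable on a batch can be used in this way.

For Demographic Parity (DP) and Equalized Odds (EO), Padala and Gujar compare the training average with the expected value on a fresh batch. For $D$ parameters and $R$ layers, their bound has order $\sqrt{RD\log(C_0BS)/B}$, where $C_0$ depends on the network size and weight bounds. They infer that the error grows like $\sqrt{\log S}$. For Disparate Impact (DI) they give no bound.

An upper bound does not show that such a cost is ever paid. Suppose one record can move the measure by at most $1/S$. For a single classifier, the training average then concentrates at rate $1/\sqrt n$, where $n=SB$, just as accuracy does. One might expect every such measure to have the uniform rate $\sqrt{d/n}$ over a class of dimension $d$. We show that this fails for every class with infinitely many output distributions, and we find the missing term.

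*Our Contribution:* i) We prove a bound for all measures of bounded sensitivity in which the capacity of the class carries no logarithm. The only further cost is the entropy of its output distributions (Theorem 1). ii) We match this cost class by class, with the exact leading constant for balanced groups (Theorem 2). iii) We find the sharp rate for order-independent measures of hard decisions, where a fractional power of $\log S$ appears (Theorem 3). iv) We show that batch DI generalizes as slowly as any bounded measure of hard decisions can (Theorem 4).

## 2 Related Work

Three lines of work are close to ours.

i) The first studies particular fairness measures. Sample complexity bounds appear in [Woodworth et al., 2017; Agarwal et al., 2018]. Algorithm-dependent bounds appear in [Laakom et al., 2025], which uses bounded differences, and in [Bastian et al., 2026]. The bias of mini-batch penalties, which we do not study, is treated in [Lowy et al., 2022; Rychener et al., 2022].

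ii) The second studies general nonlinear statistics. Combining McDiarmid's inequality with a union bound, as [Agarwal et al., 2005] do for AUC, gives the rate $\sqrt{d\log(en/d)/n}$. [Maurer and Pontil, 2019] remove the logarithm when mixed second differences are also small. For arbitrary functions of a bag of $S$ decisions, [Sabato and Tishby, 2012] show that capacity grows by a factor $O(\log S)$. The upper half of Theorem 4 follows their idea, and our contribution there is the lower half.

iii) The third supplies techniques. [Schechtman, 2006] proved that $\|Gx\|-\|Gy\|$ has sub-Gaussian increments for a Gaussian matrix $G$ and Euclidean unit vectors $x,y$. Our Lemma 4 is an analogue for any two score functions with the same output distribution. The proof of Theorem 3 chains jointly over Lipschitz functions and classifiers, following the treatment of projection robust Wasserstein distances in [Boedihardjo, 2025]. Its exponent comes from the entropy calculation behind the Wasserstein rate of [Dudley, 1969].

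## 3 Preliminaries and Background

A record is a pair $(X,T)$ with distribution $P$. The *type* $T$ takes values in a set $\mathcal T$ of size $m\ge2$ and determines a protected attribute $A\in\{0,1\}$. In FNNC, $T=(A,Y)$ with a binary label $Y$, so $m=4$.

A classifier gives a score $h(X)\in[0,1]$, and it is *hard* if its scores lie in $\{0,1\}$. The class $\mathcal H$ has pseudo-dimension at most $d$, where $d\ge1$. For hard classes this is the VC dimension. ReLU networks have $d=O(DR\log D)$ without any weight bound [Bartlett et al., 2019]. We assume that suprema over $\mathcal H$ are measurable. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise.

The output $(h(X),T)$ lies in $\Omega=[0,1]\times\mathcal T$. On $\Omega$ and $\Omega^S$ we use the metrics
$$\rho((p,t),(p',t'))=\max\{|p-p'|,\mathbf 1[t\ne t']\},\qquad \bar\rho(u,v)=\frac1S\sum_{i=1}^S\rho(u_i,v_i).$$

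**Definition 1 (Stable and symmetric measures).** A batch measure $F:\Omega^S\to\mathbb R$ is *stable* if $|F(u)-F(v)|\le\bar\rho(u,v)$. It is *symmetric* if permuting the records does not change it.

The DP, EO and Q-mean losses of FNNC are symmetric. They become stable once their denominators are floored at a fixed fraction of $S$ and they are divided by a constant. A stable measure that depends on order is the worst running imbalance in a queue, $\max_j|\sum_{i\le j}p_i(2a_i-1)|/(2S)$. A measure that is stable on a subset of $\Omega^S$ extends by $u\mapsto\inf_v\{F(v)+\bar\rho(u,v)\}$, which preserves stability and symmetry.

**Definition 2 (Output dimension).** Let $\nu_h$ be the distribution of $(h(X),T)$, and let $\mathsf W$ be the 1-Wasserstein distance for $\rho$. Write $N(w)$ for the least size of a subset of $\{\nu_h:h\in\mathcal H\}$ that is within $\mathsf W$-distance $w$ of every $\nu_h$. The *output dimension* is
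$$r=\lim_{w\to0}\frac{\log N(w)}{\log(1/w)},$$
when this limit exists.

Two classifiers may disagree on most individuals and still have the same output distribution. Thus $r$ can be far smaller than $d$.

**Definition 3 (Batch DI).** If $\hat p_0,\hat p_1$ are the selection rates of the two groups in a batch, then $\mathrm{DI}=\min\{\hat p_0,\hat p_1\}/\max\{\hat p_0,\hat p_1\}$. If a group is absent or nobody is selected, DI takes any fixed value in $[0,1]$.

### Problem Framework

We draw $n=SB$ independent records and split them into $B$ batches of size $S$. Let $F_\ell(h)$ be the value of $F$ on the outputs of $h$ in batch $\ell$. The generalization error is
$$\mathrm{Gen}(F)=\mathbb E\sup_{h\in\mathcal H}|\Delta(h)|,\qquad \Delta(h)=\frac1B\sum_{\ell=1}^B\big(F_\ell(h)-\mathbb EF_\ell(h)\big).$$
Throughout, $S\ge3$ and $d\le n$.

## 4 Generalization Bounds

We state the results here and prove them in Appendices A–D.

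### 4.1 Stable measures

**Theorem 1.** For every $P$, every $\mathcal H$ and every stable $F$,
$$\mathrm{Gen}(F)\le C\sqrt{\frac dn}+\sqrt{\frac{\log N\big(1/\sqrt{S\log S}\,\big)}{2n}}.$$

By McDiarmid's inequality, adding $\sqrt{\log(1/\delta)/(2n)}$ gives a bound on $\sup_h|\Delta(h)|$ with probability $1-\delta$. The second term of the theorem is necessary for each individual class.

**Theorem 2.** Fix $P$ with $\alpha=P(A=1)\in(0,1)$, and fix $\mathcal H$ with infinitely many output distributions. As $S\to\infty$, uniformly in $B\ge1$,
$$\sup_{F\text{ stable}}\mathrm{Gen}(F)\ge(1-o(1))\sqrt{\frac{2\alpha(1-\alpha)\log N\big(\log^2S/\sqrt S\,\big)}{n}}.$$

**Corollary 1.**

(a) Fix $P$ and $\mathcal H$ with $\alpha=\frac12$ and output dimension $r$. As $S\to\infty$, uniformly in $B$,
$$\boxed{\ \sup_{F\text{ stable}}\mathrm{Gen}(F)=\Big(\frac{\sqrt r}{2}+o(1)\Big)\sqrt{\frac{\log S}{SB}}\ }$$
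For other $\alpha\in(0,1)$, the coefficient lies asymptotically between $\sqrt{\alpha(1-\alpha)r}$ and $\sqrt r/2$.

(b) Fix $P$ and $\mathcal H$ with $\alpha\in(0,1)$. Then $\sqrt n\,\mathrm{Gen}(F)$ is bounded over all $S$, $B$ and stable $F$ if and only if $\mathcal H$ has finitely many output distributions.

(c) For hard classes and stable $F$, $\mathrm{Gen}(F)\le C\sqrt{(d+m\log S)/n}$. For fixed $m$, the supremum over $P$, hard $\mathcal H$ and stable $F$ has order $\sqrt{(d+\log S)/n}$.

### 4.2 Symmetric measures

The measures constructed for Theorem 2 use the order of the records. A symmetric measure of hard decisions sees only the confusion table of the batch. This lowers the cost, but does not remove it.

**Theorem 3.** Let $k=2m-1$. Up to constants depending only on $m$,
$$\sup\ \mathrm{Gen}(F)\asymp\frac{\sqrt d+\min\{B,\log S\}^{\frac12-\frac1k}}{\sqrt{SB}},$$
where the supremum is over $P$, hard classes of VC dimension at most $d$, and symmetric stable $F$.

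For a binary label and attribute the exponent is $5/14$. For measures that see only decisions and a binary attribute it is $1/6$. With soft scores, symmetry gives no improvement in the exponent $1/2$ of Corollary 1.

**Corollary 2.** For every $\gamma>0$ there are $P$ and a class of pseudo-dimension one with the following property. For all large $S$ and all $B$, some symmetric stable $F$ has $\mathrm{Gen}(F)\ge c_\gamma\min\{B,\log S\}^{1/2-\gamma}/\sqrt n$.

### 4.3 Disparate Impact

DI is not stable, since one record can move it by a constant when few people are selected.

**Theorem 4.** For hard classes, every $F$ with values in $[0,1]$ has $\mathrm{Gen}(F)\le C\min\{1,\sqrt{d\log S/B}\}$. Conversely, for all $d,B$ and all $S$ above an absolute constant, there are $P$ and a hard class of VC dimension at most $d$ with
$$\mathrm{Gen}(\mathrm{DI})\ge c\min\Big\{1,\sqrt{\frac{d\log S}{B}}\Big\}.$$
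In this example the groups are equally likely, and every classifier satisfies DP exactly in the population.

## 5 Examples and Comparative Results

### 5.1 Output dimension across models

*Soft ReLU networks.* Let $X$ be uniform on $[0,1]$ and independent of $T$. Take
$$h_\theta(x)=\mathrm{sigmoid}\Big(\sum_{i=0}^{D-1}\theta_i(x-i/D)_+\Big),\qquad\theta\in[0,1]^D.$$
These functions are nondecreasing, so $\mathsf W(\nu_{h_\theta},\nu_{h_{\theta'}})=\|h_\theta-h_{\theta'}\|_{L^1}$. The hinges are linearly independent, so this distance is equivalent to $\|\theta-\theta'\|$. Hence $r=D$, and every parameter contributes a factor $\log S$.

*Thresholded networks.* A hard classifier's output distribution is determined by the $m$ numbers $P(h=1,T=t)$. Hence $r\le m$ for every architecture.

*Logistic regression.* Suppose the features are Gaussian within each type, with a common covariance, and the weights are bounded. The output distribution is a Lipschitz function of $m$ logit means and one standard deviation. Hence $r\le m+1$ for any number of features.

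### 5.2 Comparative results

- **[Padala and Gujar, 2020].** Their covering argument applies to all stable measures and gives a bound with denominator $B$. Theorem 1 has denominator $SB$ and needs no weight bound. For hard decisions, a rate of their form is sharp for DI, the constraint they left without a bound.
- **[Maurer and Pontil, 2019].** We impose no condition on second differences. Corollary 1(b), already at $B=1$, shows that their $O(1/\sqrt n)$ rate cannot hold under a first-order condition alone.
- **The union bound.** For hard classes and fixed $m$, Corollary 1(c) replaces $d\log(en/d)$ by the optimal $d+\log S$. To our knowledge this is new even for one batch.

## 6 Discussion and Conclusion

The factor $\log S$ is a real cost of allowing arbitrary definitions of fairness. A measure can recognize the output distribution from a batch, and then respond to a different part of the sampling noise for each distribution. Theorems 1 and 2 show that, for stable measures, this mechanism accounts for the whole leading term.

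Theorems 2 and 3 are worst cases over measures. Their examples depend on $S$ and $B$, and a particular measure may do better. Theorem 4 concerns hard decisions, and its example has selection rate $1/S$. We leave open the exact constant for unbalanced groups, and the factors of size $(\log S)^{o(1)}$ for symmetric measures of soft scores.

## References

- A. Agarwal, A. Beygelzimer, M. Dudík, J. Langford, H. Wallach. A reductions approach to fair classification. *ICML*, 2018.
- S. Agarwal, T. Graepel, R. Herbrich, S. Har-Peled, D. Roth. Generalization bounds for the area under the ROC curve. *JMLR*, 2005.
- P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 2019.
- J. Bastian et al. PAC-Bayesian generalization guarantees for fairness on stochastic and deterministic classifiers. arXiv:2602.11722, 2026.
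- V. Bentkus. On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference*, 2003.
- M. Boedihardjo. Sharp bounds for max-sliced Wasserstein distances. *Found. Comput. Math.*, 2025. arXiv:2403.00666.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford, 2013.
- R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.
- D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
- F. Laakom, H. Chen, J. Schmidhuber, Y. Bu. Fairness overfitting in machine learning: an information-theoretic perspective. *ICML*, 2025.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- A. Lowy, S. Baharlouei, R. Pavan, M. Razaviyayn, A. Beirami. A stochastic optimization framework for fair risk minimization. *TMLR*, 2022.
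- A. Maurer, M. Pontil. Uniform concentration and symmetrization for weak interactions. *COLT*, 2019.
- M. Padala, S. Gujar. FNNC: Achieving fairness through neural networks. *IJCAI*, 2020. arXiv:1811.00247.
- Y. Rychener, B. Taskesen, D. Kuhn. Metrizing fairness. arXiv:2205.15049, 2022.
- S. Sabato, N. Tishby. Multi-instance learning with any hypothesis class. *JMLR*, 2012.
- G. Schechtman. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.*, 2006.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- B. Woodworth, S. Gunasekar, M. Ohannessian, N. Srebro. Learning non-discriminatory predictors. *COLT*, 2017.

## Appendix A: Proof for Theorem 1

The $\epsilon$-entropy of a set is the logarithm of its covering number at radius $\epsilon$. We use the following standard facts. The first is from [Haussler, 1995], and for the next three see [Boucheron et al., 2013].

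**(F1)** Under any distribution, every subclass of $\mathcal H$ has $L^1$ $\epsilon$-entropy at most $Cd\log(2/\epsilon)$ for $\epsilon\le1$, with centers in the subclass.

**(F2)** If a function $\xi$ of independent variables has bounded differences $b_i$, then $\mathbb Ee^{\lambda(\xi-\mathbb E\xi)}\le\exp(\lambda^2\sum_ib_i^2/8)$.

**(F3)** If $\mathbb Ee^{\lambda\xi_i}\le e^{v\lambda^2}$ for $|\lambda|\le1/b$ and $i\le M$, then $\mathbb E\max_i|\xi_i|\le C(\sqrt{v\log 2M}+b\log 2M)$.

**(F4)** For $B$ i.i.d. observations, the expected uniform deviation of a function class is at most $CB^{-1/2}\,\mathbb E\int_0^{\hat\sigma}\sqrt{1+H(\epsilon)}\,d\epsilon$. Here $H$ is its empirical $L^2$ entropy and $\hat\sigma$ is its largest empirical $L^2$ norm.

**(F5)** Let $\zeta$ be a sum of independent centered variables bounded by $b$, with total variance $v\ge cb^2$. Then $\mathbb E|\zeta|\ge c'\sqrt v$. This follows from $\mathbb E\zeta^4\le3v^2+b^2v$ and Hölder's inequality.

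Call $\xi$ *$v$-small* if $\mathbb Ee^{\lambda\xi}\le\exp(Cv\lambda^2/n)$ for $|\lambda|\le n/C$, with $C$ uniform over the family under discussion. By (F3), any $M$ such variables satisfy
$$\mathbb E\max_i|\xi_i|\le C\Big(\sqrt{\frac{v\log 2M}{n}}+\frac{\log 2M}{n}\Big).\tag{1}$$

Put $\eta=\max\{S^{-2},\sqrt{d/n}\}$. Let $\mathcal H^\circ\subseteq\mathcal H$ be an $\eta$-net in $L^1(P)$ given by (F1), and let $h^\circ$ be a nearest net point to $h$. Then
$$\log(2|\mathcal H^\circ|)\le Cd\log S,\qquad\log(2|\mathcal H^\circ|)\le Cd\log(2n/d)\le C\sqrt{dn}.\tag{2}$$

**Lemma 1.** For stable $F$, $\mathbb E\sup_h|\Delta(h)-\Delta(h^\circ)|\le C\sqrt{d/n}$.

*Proof.* Let $P_n$ be the empirical distribution of all records, and let $\Gamma=\sup_hP_n|h-h^\circ|$. Applying (F1) and (F4) to the functions $|h-h'|$ gives $\mathbb E\Gamma\le\eta+C\sqrt{d/n}\le C\eta$. Stability gives $|\Delta(h)-\Delta(h^\circ)|\le\Gamma+\eta$. This settles the case $\eta=\sqrt{d/n}$.

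Suppose $\eta=S^{-2}$. Stability also gives
$$\frac1B\sum_\ell(F_\ell(h)-F_\ell(h'))^2\le P_n|h-h'|.$$
So the batch functions $F_\ell(h)-F_\ell(h^\circ)$ have empirical norm at most $\sqrt\Gamma$ and entropy at most $Cd\log(2/\epsilon)$. Since $\int_0^s\sqrt{\log(2/\epsilon)}\,d\epsilon\le C\sqrt s$ for $s\le1$, (F4) bounds their uniform deviation by
$$C\sqrt{d/B}\ \mathbb E\Gamma^{1/4}\le C\sqrt{d/(SB)}.\qquad\square$$

**Lemma 2.** Let $\xi_1,\dots,\xi_B$ be i.i.d. with $|\xi_\ell|\le w+\sum_{i=1}^k|\chi_{\ell i}|$. Suppose each $\chi_{\ell i}$ is the centered average of $S$ i.i.d. variables in $[-1,1]$ with second moment at most $\delta$. Then $\frac1B\sum_\ell(\xi_\ell-\mathbb E\xi_\ell)$ is $(Sw^2+\delta)$-small, with constants depending on $k$.

*Proof.* Introducing an independent copy and using convexity gives
$$\mathbb Ee^{s(\xi_\ell-\mathbb E\xi_\ell)}\le\mathbb E\cosh(2s\xi_\ell)\le\frac{\cosh(2(k+1)sw)+\sum_i\mathbb E\cosh(2(k+1)s\chi_{\ell i})}{k+1}.$$
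Bernstein's bound gives $\mathbb Ee^{t\chi_{\ell i}}\le e^{t^2\delta/S}$ for $|t|\le S/2$. So the right side is at most $\exp(Cs^2(w^2+\delta/S))$ for $|s|\le S/C$. Take $s=\lambda/B$ and multiply over the batches. $\square$

**Lemma 3.** Let $\delta\le1$ be a pseudometric on $\mathcal H^\circ$ with $\epsilon$-entropy at most $Cd\log(2/\epsilon)$. Suppose each $\xi_h$ is $1$-small and each $\xi_h-\xi_{h'}$ is $\delta(h,h')^{2/3}$-small. Then $\mathbb E\max_h|\xi_h|\le C\sqrt{d/n}$.

*Proof.* Let $J=\lceil\log_2(2n/d)\rceil$. For $j<J$ take an $8^{-j}$-net $\mathcal H_j$, with $\mathcal H_0$ a single point, and put $\mathcal H_J=\mathcal H^\circ$. By the hypothesis and (2), $\log|\mathcal H_j|\le Cdj$ for $1\le j\le J$.

Join each $h$ to $\mathcal H_0$ through its nearest points in these nets. At level $j$ there are at most $e^{Cdj}$ increments, each $4^{-j}$-small. By (1),
$$\mathbb E\max_h|\xi_h|\le\frac C{\sqrt n}+C\sum_{j=1}^J\Big(2^{-j}\sqrt{\frac{dj}n}+\frac{dj}n\Big).$$
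This is at most $C\sqrt{d/n}$, since $J^2\le C\sqrt{n/d}$. $\square$

The next lemma is the main step. Equality of distributions takes the place of a second-order smoothness condition.

**Lemma 4.** Let $(U_i,V_i)_{i\le n}$ be i.i.d. pairs in $\Omega^2$. Suppose $U_1$ and $V_1$ have the same distribution and $\mathbb E\rho(U_1,V_1)\le\delta\le1$. If $|\Phi(u)-\Phi(v)|\le\frac1n\sum_i\rho(u_i,v_i)$ on $\Omega^n$, then $\Phi(U)-\Phi(V)$ is $\delta^{2/3}$-small.

*Proof.* Assume $\delta>0$ and let $s=\delta^{1/3}$. Partition $\Omega$ by type and by a grid of mesh $s$ on the score. A uniformly shifted grid separates $u$ and $v$ with probability at most $\rho(u,v)/s$. We can therefore fix a shift whose cell map $\kappa$ satisfies
$$q:=\mathbb P(\kappa U_1\ne\kappa V_1)\le\delta^{2/3}.$$

Define $\bar\Phi(z)=\mathbb E[\Phi(U)\mid\kappa U=z]$ on sequences of cells of positive probability. Using $V$ in place of $U$ defines the same function. It has bounded differences $1/n$. Write
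$$\Phi(U)-\Phi(V)=[\Phi(U)-\bar\Phi(\kappa U)]+[\bar\Phi(\kappa U)-\bar\Phi(\kappa V)]+[\bar\Phi(\kappa V)-\Phi(V)].$$
Given $\kappa U$, the first bracket is centered and has bounded differences $s/n$. It is $s^2$-small by (F2). The same argument applies to the third bracket.

For the middle bracket, condition on $I=\{i:\kappa U_i\ne\kappa V_i\}$ and on the common cells outside $I$. For every cell $z$,
$$\mathbb P(\kappa U_1=z\ne\kappa V_1)=\mathbb P(\kappa U_1=z)-\mathbb P(\kappa U_1=\kappa V_1=z)=\mathbb P(\kappa V_1=z\ne\kappa U_1).$$
Thus $\kappa U$ and $\kappa V$ still have the same distribution after conditioning, and the middle bracket has conditional mean zero. It is a function of $|I|$ independent pairs with bounded differences $2/n$. Since $|I|$ is binomial with parameters $n$ and $q$, (F2) bounds its moment generating function by
$$\mathbb E\exp\Big(\frac{\lambda^2|I|}{2n^2}\Big)\le\exp\Big(\frac{q\lambda^2}n\Big)\qquad(|\lambda|\le n).$$
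Hölder's inequality combines the three brackets. $\square$

**Proof of Theorem 1.** Let $w=1/\sqrt{S\log S}$. First suppose that every $\nu_h$ is within distance $w$ of one distribution $\nu$. We show that $\mathrm{Gen}(F)\le C\sqrt{d/n}$ in this case.

Attach independent auxiliary randomness to each record. For each $h\in\mathcal H^\circ$, an optimal coupling gives an $\Omega$-valued function $g_h$ of the enlarged record such that
$$g_h\sim\nu,\qquad\mathbb E\rho((h(X),T),g_h)\le w.$$
Define $\Delta(g_h)$ using these modified outputs.

By stability, $|F_\ell(h)-F_\ell(g_h)|$ is at most the batch average of these distances. Lemma 2 shows that $\Delta(h)-\Delta(g_h)$ is $(Sw^2+w)$-small, and $Sw^2+w\le2/\log S$. By (1) and (2),
$$\mathbb E\max_{h\in\mathcal H^\circ}|\Delta(h)-\Delta(g_h)|\le C\sqrt{d/n}.$$

Let $\delta(h,h')=\mathbb E\rho(g_h,g_{h'})$, which is at most $\|h-h'\|_{L^1(P)}+2w$. Its $\epsilon$-entropy is at most $Cd\log(2/\epsilon)$. For $\epsilon\ge4w$ this follows from (F1). For $\epsilon<4w$ it follows from (2), because then $\log S\le C\log(2/\epsilon)$.

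Each $\Delta(g_h)$ is $1$-small by (F2). All $g_h$ have distribution $\nu$, so their expected batch values agree. Lemma 4, with $\Phi$ the average of $F$ over the batches, shows that $\Delta(g_h)-\Delta(g_{h'})$ is $\delta(h,h')^{2/3}$-small. Lemmas 3 and 1 now give $\mathrm{Gen}(F)\le C\sqrt{d/n}$.

In general, split $\mathcal H$ into $N(w)$ subclasses of this kind. Let $\Xi_j$ be the supremum of $|\Delta|$ over subclass $j$. Then $\mathbb E\Xi_j\le C\sqrt{d/n}$, and $\Xi_j$ has bounded differences $1/n$. By (F2),
$$\mathbb E\max_j(\Xi_j-\mathbb E\Xi_j)\le\inf_{\lambda>0}\Big(\frac{\log N(w)}\lambda+\frac\lambda{8n}\Big)=\sqrt{\frac{\log N(w)}{2n}}.\qquad\square$$

## Appendix B: Proof for Theorem 2 and Corollary 1

**Lemma 5** (Kolmogorov; [Ledoux and Talagrand, 1991, Lemma 8.1]). For every $\gamma>0$ there are $K_\gamma,\epsilon_\gamma>0$ with the following property. Let $\zeta$ be a sum of independent centered variables bounded by $a$, with total variance $b^2$. If $t\ge K_\gamma b$ and $ta\le\epsilon_\gamma b^2$, then
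$$\mathbb P(\zeta>t)\ge\exp\big(-(1+\gamma)t^2/(2b^2)\big).$$

**Proof of Theorem 2.** Put $w=\log^2S/\sqrt S$, $\tau=\log S/\sqrt S$ and $M=N(w)$. Then $M\to\infty$. Also $M\le S^{Cd}$ by (F1), since $\mathsf W(\nu_h,\nu_{h'})\le\|h-h'\|_{L^1(P)}$.

A maximal separated set is a net, so there are $h_1,\dots,h_M$ whose output distributions $\nu_j$ are more than $w$ apart. By Kantorovich duality, each pair has a 1-Lipschitz function $f_{jj'}=f_{j'j}:\Omega\to[0,1]$ with $|\nu_jf_{jj'}-\nu_{j'}f_{jj'}|>w$.

*Construction.* For $u\in\Omega^S$ define
$$E_j(u)=\max_{j'\ne j}\Big|\frac1S\sum_if_{jj'}(u_i)-\nu_jf_{jj'}\Big|,\qquad G_j(u)=\min\{1,(2-4E_j(u)/w)_+\}.$$
The gate $G_j$ is $(4/w)$-Lipschitz for $\bar\rho$. Since $E_j+E_{j'}>w$, at most one gate is nonzero at any $u$.

For signs $s_{ji}\in\{\pm1\}$ to be chosen, let
$$L_j(u)=\frac1S\sum_is_{ji}(a_i-\alpha),\qquad F^0=\sum_jG_j\,[L_j]_\tau.$$
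Here $a_i$ is the attribute in $u_i$, and $[\cdot]_\tau$ denotes clipping to $[-\tau,\tau]$.

Each summand is $(1+4\tau/w)$-Lipschitz. If different gates $j,j'$ are nonzero at $u,v$, then
$$|F^0(u)|\le\tau|G_j(u)-G_j(v)|\le(4\tau/w)\bar\rho(u,v),$$
and the same bound holds for $|F^0(v)|$. Hence $F=F^0/(1+8/\log S)$ is stable.

*Removing the gates.* On a batch of outputs of $h_j$, we have $F^0=L_j$ unless $E_j>w/4$ or $|L_j|>\tau$. By Hoeffding's inequality, this has probability at most
$$\beta=2Me^{-Sw^2/8}+2e^{-2S\tau^2}.$$
Note that $SM\beta\to0$, and that $|F^0-L_j|\le2$ always. Bounding a maximum by the root of a sum of squares, replacing $F^0$ by $L_j$ changes $\mathbb E\max_j|\Delta(h_j)|$ by at most $2\sqrt{M\beta/B}=o(n^{-1/2})$.

Let $V_i=\sum_\ell(A_{\ell i}-\alpha)$, where $A_{\ell i}$ is attribute $i$ of batch $\ell$. We have shown, uniformly in the signs, that
$$\mathrm{Gen}(F^0)\ge\frac1n\,\mathbb E\max_j\Big|\sum_is_{ji}V_i\Big|-o(n^{-1/2}).\tag{3}$$

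*Choosing the signs.* The $V_i$ are independent and $\mathbb EV_i^4\le CB^2$. By the inequalities of Chebyshev and Hoeffding, with probability $1-o(1)$ uniformly in $B$,
$$b^2:=\sum_iV_i^2=(1+o(1))\,n\alpha(1-\alpha),\qquad\max_i|V_i|\le\sqrt B\log S.$$
Condition on such a $V$, and draw all signs independently and uniformly. Fix $\gamma\in(0,1)$ and let $t=(1-\gamma)b\sqrt{2\log M}$. Then $t/b\to\infty$ and $t\max_i|V_i|/b^2\to0$.

By Lemma 5, each of the $M$ independent sums $\sum_is_{ji}V_i$ exceeds $t$ with probability at least $M^{-(1-\gamma)}$. So one of them does with probability at least $1-e^{-M^\gamma}$. Some fixed choice of signs does at least as well as the average in (3). Letting $\gamma\to0$ completes the proof. $\square$

**Proof of Corollary 1.** Both radii in Theorems 1 and 2 equal $S^{-1/2+o(1)}$. At either radius, $\log N=(r/2+o(1))\log S$, which gives (a). Part (b) holds because $N(w)$ stays bounded as $w\to0$ exactly when there are finitely many output distributions.

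For (c), the vectors $(P(h=1,T=t))_t$ lie in the unit $\ell_1$ ball of $\mathbb R^m$, and their $\ell_1$ distance bounds $\mathsf W$. Hence $N(w)\le(3/w)^m$, and Theorem 1 gives the upper bound.

The thresholds $\mathbf 1[X\le t]$, with $X$ uniform and independent of $T$, have $r=1$. They give the lower bound $c\sqrt{\log S/n}$ for large $S$.

For the other term, let $X$ be uniform on $2d$ points. Let $\mathcal H$ consist of the indicators of all subsets of the first $d$ points, and let $F$ be the mean score. By (F5),
$$\mathrm{Gen}(F)\ge\frac12\sum_{i\le d}\mathbb E\Big|P_n(X=i)-\frac1{2d}\Big|\ge c\sqrt{d/n}.\tag{4}$$
This also covers bounded $S$. $\square$

## Appendix C: Proof for Theorem 3 and Corollary 2

In this appendix, constants may depend on $m$, and $|\cdot|$ is the $\ell_1$ norm on $\mathbb R^k$. A hard output falls in one of $2m$ cells. Omit one cell with decision $0$, and let $\hat\mu_\ell(h)\in\mathbb R^k$ list the frequencies of the others in batch $\ell$. Put
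$$\mu(h)=\mathbb E\hat\mu_\ell(h),\qquad U_\ell(h)=\sqrt S\,(\hat\mu_\ell(h)-\mu(h)).$$

If two batches have frequency vectors at distance $x$, their least $\bar\rho$-distance over reorderings lies in $[x/2,x]$. So a symmetric stable measure equals $\phi(\hat\mu)$ for some 1-Lipschitz $\phi$, which we extend to $\mathbb R^k$. Conversely, every $\frac12$-Lipschitz $\phi$ defines a symmetric stable measure.

Let $\Lambda$ be the set of 1-Lipschitz functions on $\mathbb R^k$ that vanish at $0$, and let $\|\psi\|_*=\sup_u|\psi(u)|/(1+|u|^2)$.

**Lemma 6** ([Boedihardjo, 2025, Lemma 2.4], with equivalence of norms). The $\epsilon$-entropy of $(\Lambda,\|\cdot\|_*)$ is at most $C\epsilon^{-k}$.

### Upper bound

By Lemma 1 we may restrict to $\mathcal H^\circ$. Define
$$\psi_\mu(u)=\sqrt S\big(\phi(\mu+u/\sqrt S)-\phi(\mu)\big),\qquad Q(\psi,h)=\frac1{B\sqrt S}\sum_\ell\big(\psi(U_\ell(h))-\mathbb E\psi(U_\ell(h))\big).$$
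Then $\psi_\mu\in\Lambda$ and $\Delta(h)=Q(\psi_{\mu(h)},h)$. We need three estimates for $\psi,\psi'\in\Lambda$.

(i) By Lemma 2, $Q(\psi,h)$ is $1$-small and $Q(\psi,h)-Q(\psi,h')$ is $\|h-h'\|_{L^1(P)}$-small. Lemma 3 then gives $\mathbb E\max_h|Q(\psi,h)|\le C\sqrt{d/n}$ for each fixed $\psi$.

(ii) Suppose $\|\psi-\psi'\|_*\le\epsilon$. Then $|\psi-\psi'|\le\theta$, where $\theta(u)=\min\{\epsilon(1+|u|^2),2|u|\}$. We have $\theta/4\in\Lambda$ and $\mathbb E\theta(U_\ell(h))\le C\epsilon$. Therefore
$$|Q(\psi,h)-Q(\psi',h)|\le|Q(\theta,h)|+C\epsilon/\sqrt S.$$
By (i), the expected supremum of the left side over $h$ and all such pairs is at most $C(\sqrt d+\epsilon\sqrt B)/\sqrt n$.

(iii) Again suppose $\|\psi-\psi'\|_*\le\epsilon$. By Hoeffding's inequality $|U_\ell(h)|$ is sub-Gaussian, so $(\psi-\psi')(U_\ell(h))$ has sub-exponential norm at most $C\epsilon$. Hence $Q(\psi,h)-Q(\psi',h)$ satisfies the hypothesis of (F3) with $v=C\epsilon^2/n$ and $b=C\epsilon/\sqrt{nB}$.

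If $d\ge B$, estimate (ii) with $\psi'=0$ and $\epsilon=1$ finishes the proof. So assume $d<B$, and let $K=\min\{B,\log S\}$.

*Reduction to finitely many functions.* We replace each $\psi_{\mu(h)}$ by a member of a set $\Psi\subset\Lambda$ with $\log|\Psi|\le CK$.

If $K=B$, take a $B^{-1/k}$-net from Lemma 6. By (ii), the replacement costs at most $C(\sqrt d+K^{1/2-1/k})/\sqrt n$.

If $K=\log S$, round $\mu=\mu(h)$ to $\mu'\in\{0,1/S,\dots,1\}^k$ and use $\psi_{\mu'}$. Since $|\psi_\mu-\psi_{\mu'}|/\sqrt S\le2k/S$, the change in $Q$ is $(1/S)$-small by Lemma 2. By (1) and (2), the replacement costs at most $C\sqrt{d/n}$.

*Joint chaining.* Take $J$ and $\mathcal H_j$ as in Lemma 3, for the $L^1(P)$ metric. For $j<J$ take minimal $2^{-j}$-nets $\Psi_j$ of $\Psi$, with $\Psi_0$ a single point, and put $\Psi_J=\Psi$. Since $2^J\ge S\ge K$, we have $\log|\Psi_j|\le CK_j$ for every $j\le J$, where $K_j=\min\{2^{jk},K\}$.

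Chain through the sets $\Psi_j\times\mathcal H_j$, changing one argument at a time. Write $e_j=K_j+dj$. By (i), (iii) and (F3),
$$\mathbb E\max_{\Psi\times\mathcal H^\circ}|Q|\le\frac C{\sqrt n}+C\sum_{j=1}^J\Big[\frac{2^{-j}}{\sqrt n}\Big(\sqrt{e_j}+\frac{e_j}{\sqrt B}\Big)+\frac{e_j}n\Big].$$
Since $K,d\le B$, we have $e_j/\sqrt B\le\sqrt{K_j}+j\sqrt d$. Since $k\ge3$, we have $\sum_j2^{-j}\sqrt{K_j}\le CK^{1/2-1/k}$. Finally,
$$\sum_je_j/n\le(JK+dJ^2)/n\le C\sqrt{d/n}.$$
This proves the upper bound.

### Lower bound

The measure in (4) is symmetric. It supplies the term $\sqrt{d/n}$ and covers bounded $S$. So let $S$ be large.

Take $T$ uniform, $X$ uniform on $[0,1]$ and independent of $T$, and $h_t=\mathbf 1[X\le t]$. Let $q$ be the largest integer with
$$M:=q^k\le\min\{B,\tfrac18\log_2S\}.$$
Then $M\ge c\min\{B,\log S\}$.

Divide $[0,1]^k$ into $M$ cubes of side $1/q$. Let $b_i(u)$ be the distance from $u$ to the complement of cube $i$. List all sign vectors as $(s_{ji})_{i\le M}$ for $1\le j\le2^M$, and define
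$$\psi_j=\sum_is_{ji}b_i,\qquad t_j=\tfrac12+jS^{-3/8},\qquad\phi(\mu)=\frac1{2\sqrt S}\sum_j\psi_j\big(\sqrt S(\mu-\mu(h_{t_j}))\big).$$

The points $\sqrt S\mu(h_{t_j})$ are at least $S^{1/8}$ apart, so the sets where the bumps are nonzero are disjoint. A sum of such 1-Lipschitz bumps is 1-Lipschitz, because a segment joining two of these sets contains a point where both bumps vanish. Thus $\phi$ is $\frac12$-Lipschitz and defines a symmetric stable $F$.

Write $U_\ell=U_\ell(h_{1/2})$. We have $2\sqrt SF_\ell(h_{t_j})=\psi_j(U_\ell(h_{t_j}))$ unless $|U_\ell(h_{t_j})|\ge S^{1/8}-k$. By Chebyshev's inequality this event has probability at most $CS^{-1/4}$, and both sides are bounded by $1$. Moreover $t_j-\frac12\le S^{-1/4}$, so $\mathbb E|U_\ell(h_{t_j})-U_\ell|^2\le CS^{-1/4}$. Hence
$$\mathbb E\big(2\sqrt SF_\ell(h_{t_j})-\psi_j(U_\ell)\big)^2\le CS^{-1/4}.$$

Let $\zeta_i=B^{-1/2}\sum_\ell(b_i(U_\ell)-\mathbb Eb_i(U_\ell))$. Then $2\sqrt n\,\Delta(h_{t_j})$ differs from $\sum_is_{ji}\zeta_i$ by a centered variable of variance at most $CS^{-1/4}$. There are at most $S^{1/8}$ indices $j$, and every sign vector occurs. Therefore
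$$2\sqrt n\,\mathrm{Gen}(F)\ge\sum_{i=1}^M\mathbb E|\zeta_i|-CS^{-1/16}.\tag{5}$$

The vector $U_\ell$ is a normalized sum of bounded i.i.d. vectors with a fixed nonsingular covariance. By the Berry–Esseen theorem for convex sets [Bentkus, 2003], its probability of lying in any cube is within $CS^{-1/2}$ of the Gaussian probability. As $M\le\log S$, it lies in the concentric half-size copy of cube $i$ with probability at least $c/M$. There $b_i\ge1/(4q)$. With probability at least $c$ it lies outside $[0,1]^k$, where $b_i=0$.

It follows that $\mathrm{Var}\,b_i(U_\ell)\ge c/(q^2M)$. Since $0\le b_i\le1/q$ and $B\ge M$, (F5) gives $\mathbb E|\zeta_i|\ge c/(q\sqrt M)$. For large $S$, the right side of (5) is thus at least $cM^{1/2-1/k}$. $\square$

**Proof of Corollary 2.** Choose $m'\ge2$ with $1/(2m'-1)\le\gamma$, and take the preceding example with types $T'\in\{0,\dots,m'-1\}$. Treat $T'$ as an extra feature and use the scores $(2T'+h_t(X))/(2m')$. They increase pointwise in $t$, so the class has pseudo-dimension one.

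A score determines the pair $(h_t(X),T')$, and distinct pairs have scores at least $1/(2m')$ apart. The measure above, divided by $2m'$, is therefore symmetric and stable as a function of these scores. It extends to $\Omega^S$ as in Section 3. $\square$

## Appendix D: Proof for Theorem 4

**Lemma 7** (Sudakov minoration for Bernoulli processes; [Talagrand, 2014]). If $v_1,\dots,v_M\in[-1,1]^B$ are at pairwise Euclidean distance at least $a$, then for independent uniform signs $\sigma_\ell$,
$$\mathbb E\max_j\sum_\ell\sigma_\ell v_{j\ell}\ge c\min\{a\sqrt{\log M},a^2\}.$$

### Upper bound

Two hard classifiers give different values on a batch only if they disagree on one of its records. Thus
$$\frac1B\sum_\ell(F_\ell(h)-F_\ell(h'))^2\le S\,P_n|h-h'|.$$
By (F1), the batch functions have empirical entropy at most $Cd\log(2S/\epsilon^2)$. Now (F4) gives the bound $C\sqrt{d\log S/B}$, and $\mathrm{Gen}(F)\le1$ always.

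### Lower bound

Let $X$ be uniform on $[d]\times[S]$, and let $A$ be an independent fair bit. For a word $\omega\in[S]^d$, let $h_\omega$ indicate the set $\{(i,\omega_i):i\le d\}$. These sets have $d$ elements, so the VC dimension is at most $d$. Every $h_\omega$ selects each group at rate $1/S$.

At most $2^dS^{d/2}$ words are at Hamming distance less than $d/2$ from a given word. For $S\ge16$, greedy selection therefore gives a code of at least $S^{d/4}$ words with pairwise distance at least $d/2$.

Fix two codewords. Each selects a set of probability $p\ge1/(2S)$ that the other does not select. Consider the event that exactly three records of a batch are selected by either classifier:

- one record is selected by $h_{\omega'}$ only;
- two records, one from each group, are selected by $h_\omega$ only.

Its probability is at least
$$S(S-1)(S-2)\,p\,(p/2)^2(1-2/S)^{S-3}\ge c.$$
For large $S$ we may also require both groups to have at least $S/3$ records, and still retain probability at least an absolute constant $c_0>0$. On the resulting event,
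$$\mathrm{DI}(h_{\omega'})=0,\qquad\mathrm{DI}(h_\omega)\ge\tfrac12.\tag{6}$$

Let $K=\min\{B,d\log S\}$, and first suppose that $K$ exceeds a large absolute constant. Keep $M=\lfloor e^{c_1K}\rfloor$ codewords, where $c_1=c_0/32$. By Chernoff's bound, with probability at least $1-M^2e^{-c_0B/8}\ge\frac12$, every pair satisfies (6) in at least $c_0B/2$ batches. The vectors $(\mathrm{DI}_\ell(h_\omega))_{\ell\le B}$ are then at least $c\sqrt B$ apart.

Lemma 7 and the standard desymmetrization inequality give
$$c\sqrt{K/B}\le\mathbb E\max_\omega\Big|\frac1B\sum_\ell\sigma_\ell\,\mathrm{DI}_\ell(h_\omega)\Big|\le2\,\mathrm{Gen}(\mathrm{DI})+B^{-1/2}.$$
This proves the claim for large $K$.

For bounded $K$, apply (6) in both orders. A single classifier has batch DI equal to $0$ with probability at least $c_0$, and at least $\frac12$ with probability at least $c_0$. Its variance is bounded below, so (F5) gives $\mathrm{Gen}(\mathrm{DI})\ge c/\sqrt B\ge c'\sqrt{K/B}$. $\square$
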